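\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{myrm}{Remark}
\theoremstyle{plain}
\newtheorem{mylm}{Lemma}
\newtheorem{myth}{Theorem}
\newtheorem{mycor}{Corollary}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BK}{\binom{K}{\lfloor K/4\rfloor}}

\begin{document}
\sloppy

\title{Exact Neutral Voting Automata Need Exponentially Many States to Stabilize Fast on All Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed voting, each of $n$ nodes votes for one of $K$ choices. Pairwise interactions must lead all nodes to the most popular choice with probability one, using a number of states independent of $n$. Salehkaleybar, Sharif-Nassab and Golestani solved this problem with $K2^{K-1}$ states and conjectured that no algorithm uses fewer. The conjecture was refuted by algorithms with polynomially many states, some of which are \emph{neutral}, i.e., symmetric in the choices. We show that for neutral algorithms this saving has an unavoidable price. For independent votes from a fixed distribution with a unique most likely choice, a neutral variant of their algorithm, with $K2^{K-1}+K$ states, stabilizes in $O(\log^7 n)$ time with high probability on every connected graph. In contrast, for $K\ge 9$ and one such distribution, every neutral algorithm with fewer than $\BK\approx 2^{0.811K}$ states needs $\Omega(n^{1/5})$ time to stabilize on an explicit family of networks. Nor can such an algorithm tolerate a small constant fraction of crashes under an adversarial weakly fair scheduler. Finally, we determine the optimal number of states when two nodes that agree must keep their opinion. It is $\Theta\big(\BK\big)$ for neutral algorithms. It is exactly $K2^{K-1}+K$, for $K\ge4$, if a single neutral rule must serve every set of choices. The conjectured lower bound therefore holds for this last class.
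\end{abstract}

\section{Introduction}
Finding the most popular of several choices is a basic task for networks of very small devices, such as sensors and engineered molecules. In the population protocol model \cite{angluin}, the devices are identical finite automata that interact in pairs, and the main costs are the number of states and the time to stabilize. We study \emph{exact} algorithms, which find the winner with probability one however small its lead.

For two choices, B\'en\'ezit et al.\ gave a four-state automaton \cite{benezit09}, whose running time is analyzed in \cite{draief,rybicki}. They later treated more choices and asked for the minimum number of states \cite{benezit11}. Salehkaleybar et al.\ \cite{dmvr} proposed the Distributed Multi-choice Voting/Ranking (DMVR) algorithm, in which two nodes replace their sets of choices by the union and the intersection. It solves voting with $K2^{K-1}$ states, and takes $O(\log n)$ time in complete graphs for fixed, distinct vote percentages. They conjectured that this number of states is optimal.

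As stated, the conjecture is false. G\k{a}sieniec et al.\ \cite{gasieniec} obtained polynomially many states by using a built-in numbering of the choices. The DMVR algorithm needs no such numbering: it is \emph{neutral}. Natale and Ramezani \cite{natale} removed this difference. Their algorithm only stores choices and tests them for equality, and it has $O(K^{11})$ states. Breitkopf et al.\ \cite{circles} reduced the counts to $K^3$ with a numbering and $O(K^4)$ without one. The only lower bound in this line of work is $K^2-K$ \cite{natale}; see also the discussion in \cite{bankhamer}.

Both of the small neutral algorithms work by making the whole network agree on a numbering of the choices. We show that every neutral algorithm with subexponentially many states must break the symmetry of the choices in some way, and that this is costly. Our contributions are as follows, where $K\ge9$ in the lower bounds of the form $\BK$.
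\begin{itemize}
\item \emph{Time.} Let the votes be independent, with a fixed distribution that has a unique most likely choice. A neutral variant of DMVR stabilizes in $O(\log^7n)$ time with high probability on every connected graph, whatever its diameter or conductance (Theorem~\ref{th:up}). Every exact neutral algorithm with fewer than $\BK$ states needs $\Omega(n^{1/5})$ time on certain clustered networks, for a distribution in which the losers are equally likely (Theorem~\ref{th:low}). Thus, exact neutral voting takes $\Theta(\log K)$ bits per node if time is ignored, and $\Theta(K)$ bits if it must stabilize in polylogarithmic time on all networks.
\item \emph{The conjecture.} Call an algorithm \emph{absorbing} if two nodes that agree keep their opinion, as they do in DMVR. If one neutral rule must serve every set of choices, the optimal number of states of an exact absorbing algorithm is $K2^{K-1}+K$ for all $K\ge4$ (Theorem~\ref{th:exact}). If the neutral rule may depend on the list of choices, the optimum is $\Theta\big(\BK\big)$ (Theorem~\ref{th:abs}).
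\item \emph{Crashes.} Under an adversarial weakly fair scheduler in complete graphs, a variant of DMVR tolerates any number of crashes smaller than the winner's lead. A neutral algorithm needs $\BK$ states merely to tolerate some constant fraction of crashes for each constant relative lead (Theorem~\ref{th:crash}). For other work on crashes, see \cite{birds,ninjas}.
\end{itemize}
To our knowledge, these are the first superpolynomial lower bounds on the number of states for voting. The main tool is Lemma~\ref{lm:comp}. It renames the losing choices separately in each interaction, and turns a correct execution into one in which a loser wins.

Several ingredients are borrowed. Subgroups of small index were used by Yannakakis for symmetric linear programs \cite{yannakakis}. Locally consistent injections are standard in lower bounds for the pigeonhole principle \cite{dantchev}. We also use the buffer argument of \cite{cel}, the transition ordering argument of \cite{speed,doty}, and continuous reachability as in \cite{fraca}. The time upper bound combines two-type annihilation \cite{bramson,draief} with the heat equation for averaging \cite{aldous}.

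Section II gives the model and the variant of DMVR. Section III treats absorbing algorithms and develops the main tool. Section IV deals with time, and Section V with crashes. Section VI lists open questions.

\section{Voting Automata and the DMVR Algorithm}
\subsection{Problem Statement}
We use the model of \cite{dmvr}. The network is a connected undirected graph with $n\ge2$ nodes. Each node has a Poisson clock of rate one. At a tick, the node (the \emph{initiator}) interacts with a uniformly random neighbor (the \emph{responder}). The set of choices is $\CC=\{1,\dots,K\}$.

An \emph{algorithm} consists of a finite set $Q$ of states, an initial state $I(a)$ for each vote $a$, an \emph{opinion} in $\CC\cup\{\bot\}$ for each state, and, for each ordered pair of states, a distribution of the new pair. Here $\bot$ means undecided. None of these depends on the graph or on $n$. An outcome $\tau:(p,q)\to(p',q')$ of positive probability is a \emph{transition}, with inputs $p,q$ and outputs $p',q'$. States that occur in no execution are deleted from $Q$. We write $Q_i$ for the set of states with opinion $i$.

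In a complete graph, a configuration is a vector $X\in\mathbb{N}^Q$ of counts. We identify a state with its unit vector, so $\tau$ adds $\Delta_\tau=p'+q'-p-q$. Vote counts $x\in\mathbb{N}^K$ give the initial configuration $I(x)=\sum_ax_aI(a)$. We write $X\Rightarrow Y$ if $Y$ is reachable from $X$. If $X\Rightarrow Y$ and $X'\Rightarrow Y'$, then $X+X'\Rightarrow Y+Y'$. Functions on $Q$ are extended additively to configurations.

The \emph{winner} is the choice with strictly more votes than any other. Nothing is required if there is no winner. An algorithm is \emph{exact} if, with probability one, all nodes eventually hold the winner as their opinion forever. Our lower bounds assume exactness only in complete graphs. The network is \emph{stable} if all nodes hold the winner and no sequence of transitions along its edges can change an opinion.

\begin{mydef}
An algorithm is \emph{neutral} if the permutations $g$ of $\CC$ act on $Q$ so that $I(ga)=gI(a)$ and $gQ_i=Q_{gi}$, and so that $(gp,gq)\to(gp',gq')$ has the same probability as $(p,q)\to(p',q')$. It is \emph{absorbing} if, for each $i\in\CC$, every transition with both inputs in $Q_i$ has both outputs in $Q_i$.
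\end{mydef}

Any algorithm that only copies choices and tests them for equality is neutral. The next definition describes such algorithms when the list of choices is not known in advance. It follows the formalism of nominal sets \cite{nominal}.

\begin{mydef}
A \emph{scalable} algorithm is a single neutral rule over an infinite set of possible choices, with the following properties. Each state $q$ \emph{mentions} a finite set $N(q)$ of choices. We have $N(gq)=gN(q)$, and $gq=q$ if $g$ fixes $N(q)$ pointwise. A state mentions its opinion, if it has one, and $N(I(a))=\{a\}$. The outputs of a transition mention only choices mentioned by its inputs. For every finite set $\CC$, the set $Q_\CC$ of states that can occur with votes from $\CC$ is finite. The \emph{number of states for $K$ choices} is $|Q_\CC|$, where $|\CC|=K$.
\end{mydef}

A scalable algorithm is said to have a property, such as exactness, if it has the property for every finite $\CC$.

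\begin{mydef}\label{df:res}
Let an adversary choose the interacting pairs and the transitions in a complete graph, and let it remove (\emph{crash}) nodes. It must be \emph{weakly fair}: every ordered pair of survivors interacts infinitely often. An algorithm is \emph{resilient} if for each $\delta>0$ there is $\eta>0$ such that the following holds for all large $n$. If the winner leads by at least $\delta n$ votes and at most $\eta n$ nodes crash, then all survivors eventually hold the winner forever.
\end{mydef}

\subsection{Description of the Algorithm}
We use the following variant of the algorithm in \cite{dmvr}, and call it DMVR$^*$. A state is a pair $(i,A)$ of an opinion $i$ and a set $A\subseteq\CC$, where $i\in A$ or $A=\emptyset$. There are $K2^{K-1}+K$ such pairs. A node voting for $a$ starts in $(a,\{a\})$. Two nodes in states $(i,A)$ and $(j,B)$ act as follows.
\begin{enumerate}
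\item Let $J=A\cap B$ if this is nonempty, and $J=A\cup B$ otherwise.
\item If neither set contains the other, replace $(A,B)$ by $(A\cup B,A\cap B)$.
\item If $J\neq\emptyset$, redraw each opinion that is not in $J$ uniformly from $J$.
\item With probability $1/2$, exchange the two states.
\end{enumerate}
The resulting states are valid, since every nonempty new set contains $J$.

\begin{mylm}\label{lm:dmvr}
DMVR$^*$ is scalable, absorbing, and exact in every connected graph. Without Step 4, it finds the winner against the adversary of Definition~\ref{df:res} whenever the number of crashes is smaller than the winner's lead.
\end{mylm}
\begin{IEEEproof}
It is scalable with $N(i,A)=A\cup\{i\}$. If both opinions are $i$, then $J$ is empty or contains $i$, so it is absorbing.

Let 1 be the winner. As observed in \cite{dmvr}, interactions preserve the number of sets that contain each choice, and each change in Step 2 increases the sum of the squared set sizes. Suppose that the sets form a chain under inclusion. The smallest nonempty one is then $\{1\}$. Every nonempty $J$ contains 1, so opinion 1 is never lost, and every state that meets the set $\{1\}$ adopts it.

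In a connected graph, Step 4 can bring any two sets together, unless Step 2 changes a set on the way. Hence a chain, and then unanimity on 1, can always be reached. The Markov chain is finite, so the algorithm is exact.

A crash lowers the number of sets containing any given choice by at most one. So after the last crash, choice 1 is still in strictly more sets than any other choice. Without Step 4, the sets of the nodes eventually stop changing. By weak fairness they then form a chain, and a node holding $\{1\}$ meets all other survivors.
\end{IEEEproof}

\section{Number of States of Absorbing Algorithms}
We first show that an exact absorbing algorithm obeys linear conservation laws, and deduce the conjectured bound for scalable algorithms. We then turn to arbitrary neutral algorithms.

\subsection{Conservation Laws}
\begin{mylm}\label{lm:cons}
For an exact absorbing algorithm and choices $i\ne j$, there is $\varphi:Q\to\mathbb{R}$ such that $\varphi(\Delta_\tau)=0$ for all $\tau$, $\varphi(I(x))=x_i-x_j$ for all $x$, and $\varphi\ge0$ on $Q_i$.
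\end{mylm}
\begin{IEEEproof}
Let $y$ and $u$ be nonnegative vectors such that $D=I(y)+\sum_\tau u_\tau\Delta_\tau$ is nonnegative and supported on $Q_i$. We claim that $y_i\ge y_j$. The conditions define a rational cone, so we may assume that $y$ and $u$ are integral.

Choose $x$ and $Z$ with $I(x)\Rightarrow Z$, where $Z$ has at least $2\sum_\tau u_\tau$ nodes in every state. By adding votes, we may assume that the entries of $x$ are distinct and that $x_i$ is the largest. By exactness, $Z\Rightarrow X$ for some $X$ supported on $Q_i$. Also $Z+I(y)\Rightarrow Z+D$, because $Z$ supplies all the inputs needed. Hence
\[
I(x+my)\Rightarrow X+mD\qquad\text{for all }m\in\mathbb{N}.
\]
In $X+mD$, all nodes hold opinion $i$ forever. For large $m$, the entries of $x+my$ are distinct, so there is a winner, and it must be $i$. This proves the claim.

By Farkas' lemma, there is $\varphi$ with $\varphi\ge0$ on $Q_i$, $\varphi(\Delta_\tau)\le0$ for all $\tau$, and $\varphi(I(x))\le x_i-x_j$ for all $x\ge0$. For $I(x)\Rightarrow X$, define the loss to be $x_i-x_j-\varphi(X)$. It is nonnegative and additive, and it never decreases along an execution.

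Suppose that an inequality in one of the last two families is strict. Every transition occurs in some execution, so some execution has positive loss. Several copies of it have loss greater than 1. Add votes so that $i$ is the winner and $x_i-x_j=1$, and continue until all states are in $Q_i$. The loss is now at most 1, a contradiction.
\end{IEEEproof}

\subsection{Scalable Algorithms}
\begin{myth}\label{th:exact}
An exact, absorbing, scalable algorithm has at least $K2^{K-1}$ states for $K$ choices. For $K\ge4$, it has at least $K2^{K-1}+K$ states, and DMVR$^*$ attains this bound.
\end{myth}
\begin{IEEEproof}
Take a choice $z\notin\CC$, and consider the algorithm on $\CC\cup\{z\}$. For $i\in\CC$, let $h_i$ be the function of Lemma~\ref{lm:cons} for the pair $(i,z)$. For $j\in\CC\setminus\{i\}$, put $h_{ij}(q)=h_i((j\,z)q)$, where $(j\,z)$ is the transposition. By neutrality, $h_{ij}$ has the properties in Lemma~\ref{lm:cons} for the pair $(i,j)$. It agrees with $h_i$ on states that mention neither $j$ nor $z$.

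Let $i\in A\subseteq\CC$ and $m\ge K$. Give $m+1$ votes to $i$, give $m$ votes to each other member of $A$, and give none to the remaining choices. This input reaches a configuration $D$ supported on $Q_i$. Each state $q$ in $D$ satisfies $i\in N(q)\subseteq A$, and
\[
h_i(D)=m+1,\qquad h_{ij}(D)=1\quad(j\in A\setminus\{i\}).
\]
These functions are nonnegative on $Q_i$. So the nodes that do not mention $j$ contribute at most 1 to $h_i(D)$, and
\begin{equation}\label{eq:miss}
\sum_{q:\,N(q)\neq A}D(q)h_i(q)\le|A|-1<h_i(D).
\end{equation}
Thus $Q_\CC$ contains a state $s_{i,A}$ with opinion $i$, with $N(s_{i,A})=A$, and with $h_i(s_{i,A})>0$. These $K2^{K-1}$ states are distinct.

Now let $K\ge4$. The number of states of $Q_\CC$ that mention exactly $A$ depends only on $r=|A|$, and it is at least $r$. If it exceeds $r$ for some $r\in\{1,2,3\}$, there are $\binom Kr\ge K$ further states, and we are done. Suppose instead that the states $s_{i,A}$ are the only ones that mention one, two or three choices.

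Put $\psi(q)=\frac12\big(h_1(q)-h_1((1\,z)q)\big)$. This function is conserved, and it equals $x_1$ on $I(x)$ when $x_z=0$. It vanishes on states that mention no choice. Take $i\in A\subseteq\{1,2,3\}$. By (\ref{eq:miss}) and the positivity of the values $h_i(s_{i,B})$, all but a bounded number of the $m|A|+1$ nodes of $D$ are in state $s_{i,A}$. Letting $m\to\infty$ gives
\[
\psi(s_{i,A})=\begin{cases}1/|A|,&1\in A,\\0,&1\notin A.\end{cases}
\]
Some execution with votes from $\{1,2,3\}$ produces a state that mentions all three choices. Consider the first transition that does so. The sum of $\psi$ over its inputs is a multiple of $\frac12$. The sum over its outputs is $\frac13$ plus one of $0,\frac13,\frac12,1$, which is never a multiple of $\frac12$. This contradiction proves the lower bound. The upper bound is Lemma~\ref{lm:dmvr}.
\end{IEEEproof}

\begin{myrm}
The implementation in \cite{dmvr} saves the last $K$ states by writing $\CC$ in place of the empty set. It is neutral and absorbing, but this step uses the list of choices.
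\end{myrm}

\subsection{Renaming the Losers}
The results of this subsection do not assume that the algorithm is absorbing.

\begin{mydef}
In a neutral algorithm, a set $N\subseteq\CC$ \emph{pins} a state $q$ if every even permutation that fixes $N$ pointwise fixes $q$. The algorithm has \emph{width at most $w$} if each state $q$ can be assigned a set $N(q)$ that pins it, with $N(I(a))=\{a\}$, so that for every transition
\[
|N(p)\cup N(q)\cup N(p')\cup N(q')|\le w.
\]
It is \emph{narrow} if it has width at most $K-3$.
\end{mydef}

\begin{mylm}\label{lm:width}
(a) Let $K\ge9$ and $2\le r\le K/4$. A neutral algorithm with fewer than $\binom Kr$ states has width at most $4r-4$. In particular, one with fewer than $\BK$ states is narrow.

(b) A scalable algorithm that is narrow for no $K$ has $\Omega(2^K/\sqrt K)$ states for infinitely many $K$.
\end{mylm}
\begin{IEEEproof}
(a) We use the following case of \cite[Theorem 5.2B]{dixon}. If $K\ge9$ and $1\le r\le K/4$, then a subgroup of the symmetric group on $K$ points with index less than $\binom Kr$ contains all even permutations that fix some set of fewer than $r$ points pointwise. The stabilizer of a state has index at most $|Q|$. So every state is pinned by at most $r-1$ choices.

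(b) For a large $K'$, let $t$ be the largest number of choices mentioned by a state that occurs with $K'$ choices. The width is at most $2t$, so $2t\ge K'-2$. Put $K=2t+2\ge K'$. With $K$ choices, the permuted copies of that state mention every $t$-subset. This gives $\binom{2t+2}{t}=\Omega(2^K/\sqrt K)$ states.
\end{IEEEproof}

Let $H$ be the group of permutations of $\CC$ that fix the choice 1.

\begin{mylm}\label{lm:comp}
Consider a neutral algorithm of width at most $w\le K-3$. There is an integer $\lambda\ge1$ and, for each state $q$, a configuration $\Phi(q)$ of $\lambda$ nodes with states in the orbit $Hq$, such that the following holds. If $I(x)\Rightarrow X$ with $n$ nodes, then $I(y)\Rightarrow\Phi(X)$, where
\begin{equation}\label{eq:y}
y_1=\lambda x_1,\quad y_2=\frac{\lambda(n-x_1)}{w},\quad y_a=\frac{w-1}{K-2}\,y_2\ \ (a\ge3).
\end{equation}
If $x_1<n/(w+1)$, then the winner of $y$ is 2.
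\end{mylm}
\begin{IEEEproof}
Let $L=\{2,\dots,K\}$. Choose $W$ uniformly among the $w$-subsets of $L$ that contain 2. For $U\subseteq L$ with $|U|\le w$, let $\sigma_U$ be a uniformly random injection from $U$ into $W$. For $U'\subseteq U$, the restriction of $\sigma_U$ to $U'$ has the law of $\sigma_{U'}$. Since $|L\setminus U|\ge2$, we can extend $\sigma_U$ to an even permutation $g_U\in H$.

Two even permutations that agree on $N(q)$ send $q$ to the same state. Therefore the law of $g_Uq$ is the same for all $U\supseteq N(q)\setminus\{1\}$. Call it $\mu_q$. Let $\lambda$ be a common denominator of all the probabilities $\Pr\{\sigma_U=\sigma\}$, and put $\Phi(q)=\lambda\mu_q$.

Given a transition $(p,q)\to(p',q')$, let $U$ be the union of its four pinning sets, with 1 removed. For each value $\sigma$ of $\sigma_U$, with extension $g$, apply the transition $(gp,gq)\to(gp',gq')$ to $\lambda\Pr\{\sigma_U=\sigma\}$ disjoint pairs of nodes. This shows that
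\[
\Phi(p)+\Phi(q)\Rightarrow\Phi(p')+\Phi(q').
\]
By induction, $I(x)\Rightarrow X$ implies $\Phi(I(x))\Rightarrow\Phi(X)$.

We have $\Phi(I(1))=\lambda I(1)$. A vote in $L$ is sent to 2 with probability $1/w$, and to each other member of $L$ with probability $(w-1)/(w(K-2))$. Hence $\Phi(I(x))=I(y)$. The last assertion follows from (\ref{eq:y}).
\end{IEEEproof}

No permutation squeezes $K-1$ losers into $w$ names. The construction works because no single interaction involves enough choices to detect this.

\begin{mydef}
A set $S\subseteq Q_1$ is a \emph{trap} if, in complete graphs, every configuration reachable from one supported on $S$ is supported on $Q_1$.
\end{mydef}

\begin{mylm}\label{lm:trap}
Let $S$ be an $H$-invariant trap of an exact neutral algorithm of width at most $w\le K-3$. If $x_1<n/(w+1)$, then $I(x)$ reaches no configuration supported on $S$.
\end{mylm}
\begin{IEEEproof}
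If $I(x)\Rightarrow X$ and $X$ is supported on $S$, then so is $\Phi(X)$. Thus the input $y$, whose winner is 2, can lead to opinion 1 forever.
\end{IEEEproof}

\subsection{Neutral Algorithms}
\begin{myth}\label{th:abs}
For $K\ge9$, every exact, neutral, absorbing algorithm has at least $\BK$ states. For $K\ge49$, there is a neutral absorbing algorithm with $O\big(\BK\big)$ states that is exact in every connected graph.
\end{myth}
\begin{IEEEproof}
The set $Q_1$ is an $H$-invariant trap, and the input $(m+1,m,\dots,m)$ reaches a configuration supported on it. For large $m$, we have $x_1<n/(K-2)$. By Lemma~\ref{lm:trap}, the algorithm is not narrow. Lemma~\ref{lm:width} gives the lower bound.

For the upper bound, let $[A]$ be the indicator vector of $A$ modulo the all-ones vector. Thus $[\emptyset]=0$ and $-[A]=[\CC\setminus A]$. Put $F_s=\{\pm[A]:|A|\le s\}$. A state consists of a value and an opinion, and is of one of two kinds:
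\begin{itemize}
\item $(v,\bot)$, where $v\in F_{\lceil K/4\rceil}$;
\item $(v,i)$, where $v\in F_{\lceil K/8\rceil}$ and coordinate $i$ of $v$ is maximal.
\end{itemize}
There are $O\big(\BK\big)$ states. The initial state for $a$ is $([\{a\}],a)$. Two nodes with the same opinion in $\CC$ exchange their states. Any other two nodes move to a uniformly random pair of states with the same sum of values. This rule is neutral and absorbing.

Let 1 be the winner. The sum of all values is conserved, so a unanimous opinion in $\CC$ can only be 1. It remains to show that unanimity can always be reached. Exchanges are always possible, so we may treat the graph as complete.

Without unanimity, all nodes can become undecided while keeping their values. Undecided nodes can undo every earlier change of values, so we can return to the initial values. Divide the nodes into groups, where group $l$ has one vote for each choice with at least $l$ votes. The set $A$ of choices of each group contains 1. We convert each group into values in $F_{\lceil K/8\rceil}$ whose coordinate 1 is maximal. After that, the nodes can adopt opinion 1 one at a time.

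If $|A|\le\lceil K/8\rceil$, merge the group into $[A]$ and zeros. Otherwise $|A|\ge8$. Partition $\CC$ into sets $C_1,\dots,C_4$ of size at most $\lceil K/4\rceil$. Merge the group into the four values $[A\cap C_s]$ and at least four zeros. Then apply
\begin{align*}
([A\cap C_s],\,0)&\to([C_s],\,-[C_s\setminus A]),&&s=1,\dots,4,\\
([C_1],\,[C_2])&\to(-[C_3],\,-[C_4]),\\
([C_s],\,-[C_s])&\to(0,\,0),&&s=3,4.
\end{align*}
This leaves the four values $-[C_s\setminus A]$ and at least four zeros. Split each set $C_s\setminus A$ into two parts of size at most $\lceil K/8\rceil$. No part contains 1, so the resulting values have the required form.
\end{IEEEproof}

\begin{myrm}
Neutrality cannot be dropped from Theorem~\ref{th:abs}. Following the circles of \cite{circles}, arrange the choices on a cycle. Use the rule above with the values $-[\Gamma]$, where $\Gamma$ is a possibly empty arc, and allow any opinion in $(\CC\setminus\Gamma)\cup\{\bot\}$. A vote $a\in\Gamma$ splits $\Gamma$ into two arcs, so a group $A$ can be converted into the $|A|$ gaps between its members. The same proof gives an exact absorbing algorithm with $O(K^3)$ states.
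\end{myrm}

\section{Time Complexity}
In this section, the votes are independent with a fixed distribution $\rho$, and $n\to\infty$ with $K$ fixed. We first bound the time of DMVR$^*$ in all graphs. We then prove a lower bound for all exact narrow algorithms, absorbing or not.

\subsection{DMVR$^*$ in Arbitrary Graphs}
Assume that $\rho_1-\rho_j\ge\delta>0$ for all $j\ne1$. The edge $uv$ \emph{rings}, i.e., carries an interaction, at rate $\kappa_{uv}=1/\deg u+1/\deg v$. Consider the random walk that crosses $uv$ at rate $\kappa_{uv}/2$. Let $P_t$ be its semigroup and $p_t(u,v)$ its transition probabilities, which are symmetric. With the Euclidean norm,
\begin{equation}\label{eq:heat}
\frac{d}{dt}\|P_tf\|^2=-\mathcal{E}(P_tf),
\end{equation}
where $\mathcal{E}(f)=\sum_{uv}\kappa_{uv}(f(u)-f(v))^2$, summed over the edges.

\begin{mylm}\label{lm:kernel}
In every connected graph, $p_{2T}(u,v)\le\max\{2/n,3T^{-1/3}\}$.
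\end{mylm}
\begin{IEEEproof}
Let $f=p_t(v,\cdot)$, $y(t)=\|f\|^2$ and $M=\max f\ge y$. Suppose that $y\ge2/n$. The set $\Lambda=\{f>M/2\}$ has fewer than $2/M\le n$ nodes.

If a node of $\Lambda$ has degree at least $8/M$, then $f\le M/4$ on at least half of its neighbors, and $\mathcal{E}(f)\ge M^2/32$. Otherwise, take a shortest path from a maximizer of $f$ to the complement of $\Lambda$. It has at most $2/M$ edges, each of rate at least $M/8$, and $f$ drops by at least $M/2$ along it. The Cauchy--Schwarz inequality gives $\mathcal{E}(f)\ge M^4/64$.

In both cases $y'\le-y^4/64$. Since $y$ is nonincreasing, $y(T)\le\max\{2/n,3T^{-1/3}\}$. Finally, $p_{2T}(u,v)\le\|p_T(u,\cdot)\|\,\|p_T(v,\cdot)\|$.
\end{IEEEproof}

Put $\epsilon=\delta^2/(800\ln n)$ and $T=\lceil(3/\epsilon)^3\rceil$. Then $T=\Theta(\log^3n)$, and $p_{2T}\le\epsilon$ for large $n$. For $j\neq1$, the \emph{$j$-charge} of a node with set $A$ is $\mathbf{1}_A(1)-\mathbf{1}_A(j)$. Step 2 either leaves the two $j$-charges in place, exchanges them, or turns $+1$ and $-1$ into two zeros.

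\begin{mylm}\label{lm:local}
Fix $j\ne1$, a node $v$ and a time $s$, and let $n$ be large. With probability at least $1-2n^{-4}$, the set $V_j$ of nodes with $j$-charge $+1$ at time $s$ satisfies
\begin{equation}\label{eq:good}
\sum_{u\in V_j}p_{2T}(v,u)\ge\delta/2.
\end{equation}
\end{mylm}
\begin{IEEEproof}
Let $\xi_t$ be the vector of $j$-charges and $f=p_{2T}(v,\cdot)$. Then $0\le P_tf\le\epsilon$ and $\|P_tf\|^2\le\epsilon$ for all $t$. A ring preserves the sum of the two charges. By Step 4, each new charge has their average as its conditional mean. Hence $M_t=\langle P_{s-t}f,\xi_t\rangle$ is a martingale on $[0,s]$.

A ring changes $M_t$ by at most twice the difference of $P_{s-t}f$ across the edge. So the jumps are at most $2\epsilon$, and by (\ref{eq:heat}) the predictable quadratic variation is at most $4\|f\|^2\le4\epsilon$. For jumps at most $c$ and predictable variation at most $b$, a one-sided deviation of $a$ has probability at most $\exp(-a^2/(2ac+2b))$ \cite{geer}. Thus $M_s\ge M_0-\delta/4$, except with probability $e^{-\delta^2/(144\epsilon)}\le n^{-4}$.

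The variable $M_0$ is a sum of independent terms and has mean at least $\delta$. By Hoeffding's inequality, $M_0\ge3\delta/4$ except with probability $e^{-\delta^2/(32\epsilon)}\le n^{-4}$. The left side of (\ref{eq:good}) is at least $M_s$.
\end{IEEEproof}

Now place one \emph{marker} on each node, and let each ring exchange the two markers on its edge according to a fresh fair coin. Two markers \emph{meet} when an edge joining them rings.

\begin{mylm}\label{lm:mark}
Markers starting at $u\ne v$ meet by time $T$ with probability at least $p_{2T}(u,v)$. Except with probability $3ne^{-T/3}$, no marker takes part in more than $10T$ rings by time $T$.
\end{mylm}
\begin{IEEEproof}
Until two markers meet, they have the same jump rates as two independent walks. At the ends of an edge of rate $\kappa$, the markers meet at rate $\kappa$, and the walks collide at rate $\kappa/2+\kappa/2$. So the meeting time has the law of the first collision time. The walks coincide at time $T$ with probability $p_{2T}(u,v)$.

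The number of rings just before which a given marker is at the initiator is Poisson with mean $T$. The process of rings and coins is invariant under time reversal. So, for the marker that ends at a given node, the number of rings just after which it is at the initiator has the same law. All these $2n$ numbers are at most $2T$, except with probability $2ne^{-T/3}$.

A marker at the responder moves to the initiator with probability $1/2$. The probability that it has $8T$ such opportunities, but takes at most $2T$ of the first $8T$, is at most $e^{-T}$. A union bound completes the proof.
\end{IEEEproof}

\begin{myth}\label{th:up}
Let the votes be independent with $\rho_1-\rho_j\ge\delta>0$ for all $j\ne1$. In every connected graph, DMVR$^*$ is stable by time $O(\log^7n)$ with probability $1-O(1/n)$. The constants depend only on $K$ and $\delta$.
\end{myth}
\begin{IEEEproof}
Let $n$ be large, and divide time into rounds of length $T$. A round is \emph{good} if (\ref{eq:good}) holds at its start for all $v$ and $j$. We use $O(T\log n)$ rounds. By Lemma~\ref{lm:local}, all of them are good with probability $1-O(1/n)$.

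\emph{First phase: extinction of negative charges.} Fix $j$. Let the markers follow the $j$-charges when Step 2 exchanges two different charges, and follow the states in Step 4. The coin of Step 4 makes each net exchange fair, so Lemma~\ref{lm:mark} applies.

Condition on a state at the start of a good round, with $Z$ negative charges. By (\ref{eq:good}), the expected number of pairs of an initially negative and an initially positive marker that meet during the round is at least $\delta Z/2$. In every such pair, at least one marker loses its charge during the round. An annihilation discharges two markers. Outside the exceptional event of Lemma~\ref{lm:mark}, each marker belongs to at most $10T$ pairs. The expected number of annihilations is therefore at least
\[
\frac{\delta Z/2-nZ\cdot3ne^{-T/3}}{20T}\ge\frac{\delta Z}{50T}.
\]
So each good round multiplies the expected number of negative charges by at most $1-\delta/(50T)$. After $O(T\log n)$ rounds, with probability $1-O(1/n)$, none is left for any $j$. From then on, every nonempty set contains 1, and opinion 1 is never redrawn.

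\emph{Second phase: correction of opinions.} Follow an opinion $j\ne1$ from the start of a good round. It is moved only by Step 4, so Lemma~\ref{lm:mark} bounds its number of rings. Its starting node is not in $V_j$, since the set of that node is empty or contains $j$.

Until the opinion meets a given positive $j$-charge, each of the two crosses a ringing incident edge with probability $1/2$. So the meeting bound of Lemma~\ref{lm:mark} holds for this pair too. The opinion thus meets at least $\delta/2$ positive $j$-charges in expectation, and at most $10T$ outside the exceptional event. Hence it meets one with probability at least $\delta/(25T)$.

At such a meeting, $J$ contains 1 but not $j$. So the opinion is redrawn then, unless it was redrawn earlier. The first redraw gives 1 with probability at least $1/K$. Each good round therefore multiplies the expected number of wrong opinions by at most $1-\delta/(25KT)$.

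After $O(T\log n)$ further rounds, with probability $1-O(1/n)$, all nodes hold opinion 1, and 1 is the winner. The algorithm is absorbing, so the network is stable. The total time is $O(T^2\log n)$.
\end{IEEEproof}

\subsection{Lower Bound for Narrow Algorithms}
We need to turn a solution of a linear equation into an execution. The next lemma is a case of the reachability criterion for continuous Petri nets \cite{fraca}.

\begin{mylm}\label{lm:real}
Let $x$ and $u$ be rational vectors with all entries positive. Suppose that $Y=I(x)+\sum_\tau u_\tau\Delta_\tau$ is nonnegative with support $S$. Suppose also that $Q\setminus S$ can be listed as $q_1,\dots,q_h$, where $q_i$ is an input of a transition $\tau_i$ with outputs in $S\cup\{q_1,\dots,q_{i-1}\}$. Then $I(cx)\Rightarrow cY$ for some integer $c\ge1$.
\end{mylm}
\begin{IEEEproof}
A \emph{fractional move} adds $\alpha\Delta_\tau$, for a rational $\alpha>0$, to a vector that contains $\alpha$ times the inputs of $\tau$. A finite sequence of such moves becomes an execution after clearing denominators.

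Every state can be produced from the initial states. So arbitrarily small moves lead from $I(x)$ to a strictly positive vector $X'$. Undoing small amounts of $\tau_1,\dots,\tau_h$, in this order, leads from $Y$ back to a strictly positive vector $Y'$. If all these amounts are small, then $Y'-X'=\sum_\tau u'_\tau\Delta_\tau$ with $u'>0$. On the segment from $X'$ to $Y'$, all coordinates are bounded away from zero. For a large integer $r$, we can therefore go from $X'$ to $Y'$ by making all the moves $(u'_\tau/r)\Delta_\tau$ in turn, $r$ times over.
\end{IEEEproof}

\begin{mydef}
The network $G_k$ has $b=k^2$ \emph{clusters}. Each cluster is a complete graph on $m=k^3$ nodes, one of which is its \emph{head}. Every two heads are adjacent, and there are no other edges. Thus $n=k^5$.
\end{mydef}

\begin{myth}\label{th:low}
Consider an exact neutral algorithm of width at most $w\le K-3$. Let the votes be independent with
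\begin{equation}\label{eq:rho}
\frac1K<\rho_1<\frac1{w+1},\qquad\rho_2=\dots=\rho_K.
\end{equation}
If $t_k=o(n^{1/5})$, then the probability that $G_k$ is stable at time $t_k$ tends to zero. In particular, for $K\ge9$, this holds for every exact neutral algorithm with fewer than $\BK$ states, with $\rho_1=1/(K-1)$.
\end{myth}
\begin{IEEEproof}
Suppose that the probability stays bounded away from zero along a subsequence. Stability persists, so we may assume that $t=t_k\ge2$. With high probability (w.h.p.), the winner is 1.

Let $X(s)$ be the configuration at time $s$ of an isolated cluster, and put $\bar X=\mathbb{E}X(t)$. Passing to a further subsequence, there is a set $S$ such that
\begin{equation}\label{eq:S}
\bar X(q)/k\to\infty\ \ (q\in S),\qquad\bar X(q)=O(k)\ \ (q\notin S).
\end{equation}
By neutrality and (\ref{eq:rho}), $S$ is $H$-invariant. We show that $S$ is a trap that can be reached, contrary to Lemma~\ref{lm:trap}.

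\emph{Step 1: $S$ is a trap.} Run $b$ independent isolated clusters. Flag each tick of a head independently with probability $(b-1)/(m+b-2)\le1/k$. We obtain the process on $G_k$ from the same votes and ticks by redirecting each flagged tick to a uniformly random other head. A cluster agrees with its isolated copy as long as its head neither has a flagged tick nor is the target of one.

For $q\in S$, call a cluster a \emph{$q$-candidate} if its head has no flagged tick by time $t$, and is in state $q$ at time $t$ in the isolated copy. For large $k$, a head ticks more than $k$ times with probability at most $e^{-k}$. The nodes of an isolated cluster are exchangeable. So the clusters are $q$-candidates independently, each with probability at least
\[
\big(\bar X(q)/m-e^{-k}\big)(1-1/k)^k .
\]
By (\ref{eq:S}), this probability times $b$ tends to infinity.

Fix an integer $B$. W.h.p.\ we can select $B$ candidates for each $q\in S$, without looking at the targets. The expected number of flagged ticks is at most $bt/k=o(b)$, and their targets are uniform. So w.h.p.\ no selected head is a target.

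Thus, for every $B$, some $G_k$ has a stable state with opinion 1 in which each state of $S$ is held by at least $B$ heads. The heads form a complete graph. Any execution from a configuration supported on $S$ can be played among them, if $B$ is large enough. Hence $S$ is a trap.

\emph{Step 2: every transition is frequent.} By Kurtz's theorem \cite{kurtz}, $X(s)/m$ converges in probability, uniformly on $[0,2]$, to the solution $z(s)$ of the mean-field equations
\[
z_q'=-2z_q+F_q(z),\qquad z(0)=I(\rho).
\]
Here $F_q$ is a sum of terms $cz_pz_{p'}$ with $c>0$, one for each transition that has inputs $p,p'$ and has $q$ as an output. All initial states have positive density, and every state can be produced from them. By induction, $z_q(s)>0$ for all $q$ and all $s>0$.

So there is $\gamma>0$ such that w.h.p.\ all counts are at least $\gamma m$ throughout $[1,2]$. Let $u_\tau$ be the expected number of occurrences of $\tau$ by time $t$. Then
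\begin{equation}\label{eq:flow}
\bar X=I(m\rho)+\sum_\tau u_\tau\Delta_\tau,\qquad u_\tau=\Omega(m)\ \text{for all }\tau.
\end{equation}

\emph{Step 3: ordering the other states.} Let $R\subseteq Q\setminus S$ be nonempty, and put $\ell=k(k/t)^{1/4}$. Then $\ell/k\to\infty$, $\ell=o(m)$, and $\ell^2t/m\to0$. W.h.p., the number of nodes of the isolated cluster with states in $R$ exceeds $\ell$ at time 1. By (\ref{eq:S}) and Markov's inequality, w.h.p.\ it is below $\ell-2$ at time $t$. So some interaction lowers it from a value that is at most $\ell$.

While this number is at most $\ell$, two nodes with states in $R$ interact at total rate at most $\ell^2/(m-1)$. W.h.p.\ that never happens before time $t$. Hence there exists a transition with exactly one input in $R$ and no output in $R$.

Start with $R=Q\setminus S$, and repeatedly remove the input just found. This lists $Q\setminus S$ as $q_1,\dots,q_h$, with transitions $\tau_1,\dots,\tau_h$. One input of $\tau_i$ is $q_i$. Its other input and both of its outputs lie in $S\cup\{q_1,\dots,q_{i-1}\}$.

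\emph{Step 4: reaching $S$.} The matrix with entries $\Delta_{\tau_i}(q_j)$ is triangular, with $-1$ on the diagonal. By (\ref{eq:S}), there are real numbers $\alpha_i$ with $|\alpha_i|=O(k)$ such that
\[
Y=\bar X+\sum_i\alpha_i\Delta_{\tau_i}
\]
vanishes outside $S$. For large $k$, (\ref{eq:S}) shows that $Y$ is positive on $S$. By (\ref{eq:flow}), we have $Y=I(x)+\sum_\tau u'_\tau\Delta_\tau$, with $x=m\rho$ and all $u'_\tau>0$. Moreover, $x>0$ and $(w+1)x_1<\sum_ax_a$.

These conditions on $(x,u')$ are rational linear equations and strict inequalities, so they have a rational solution. Lemma~\ref{lm:real} now gives an execution that contradicts Lemma~\ref{lm:trap}. The last assertion of the theorem follows from Lemma~\ref{lm:width}, with $w=K-3$.
\end{IEEEproof}

Call an algorithm \emph{fast} if, for every $\rho$ with a unique largest entry, it is stable by time $(\log n)^{O(1)}$ with probability at least $1/2$ in all large connected graphs. A narrow exact algorithm is not fast, by Theorem~\ref{th:low}. Lemma~\ref{lm:width} and Theorem~\ref{th:up} give the following.

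\begin{mycor}
For $K\ge9$, the minimum number of states of an exact, neutral, fast algorithm lies between $\BK$ and $K2^{K-1}+K$. An exact, scalable, fast algorithm has $\Omega(2^K/\sqrt K)$ states for infinitely many $K$. For those $K$, it uses at most $O(\log K)$ fewer bits per node than DMVR$^*$.
\end{mycor}

\begin{myrm}
The lower bound does not require a close race. For large $K$, a neutral algorithm with $O(K^4)$ states has width at most 16, by Lemma~\ref{lm:width} with $r=5$. Theorem~\ref{th:low} then applies when one choice has $5\%$ of the votes and every other choice has a share below $1/K$.
\end{myrm}

\section{Crash Failures}
By Lemma~\ref{lm:dmvr}, $K2^{K-1}+K$ states suffice for a resilient scalable algorithm. The following lower bound does not assume exactness.

\begin{myth}\label{th:crash}
No narrow neutral algorithm is resilient. Hence, for $K\ge9$, a resilient neutral algorithm has at least $\BK$ states. A resilient scalable algorithm has $\Omega(2^K/\sqrt K)$ states for infinitely many $K$.
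\end{myth}
\begin{IEEEproof}
Suppose that a narrow algorithm is resilient. Fix a rational $\rho$ that satisfies (\ref{eq:rho}) with $w=K-3$. Let $\mathcal{Z}$ be the closure of the set of vectors $X/n$, where $I(n\rho)\Rightarrow X$ and $X$ is $H$-invariant. This set is compact and contains $I(\rho)$. If both inputs of $\tau$ lie in the support of $z\in\mathcal{Z}$, then
\begin{equation}\label{eq:sym}
z+\alpha\sum_{g\in H}\Delta_{g\tau}\in\mathcal{Z}
\end{equation}
for all small rational $\alpha>0$. To see this, apply the transitions $g\tau$ to suitable multiples of configurations that approximate $z$.

Call a set of states \emph{closed} if it contains the outputs of every transition whose inputs it contains. Let $S$ be minimal among the closed sets that contain the support of some member of $\mathcal{Z}$. Let $\mathcal{Z}_S$ be the compact set of members supported within $S$. By minimality, $S$ is the smallest closed set containing the support of any given $z\in\mathcal{Z}_S$. So $S$ is $H$-invariant, and small moves (\ref{eq:sym}) lead from $z$ to a member with support exactly $S$.

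Let $\mathcal{T}$ be the set of transitions with inputs in $S$. We claim that there are positive integers $u_\tau$ with
\begin{equation}\label{eq:circ}
\sum_{\tau\in\mathcal{T}}u_\tau\Delta_\tau=0.
\end{equation}
Otherwise, Stiemke's theorem of the alternative gives $\varphi$ with $\varphi(\Delta_\tau)\le0$ for all $\tau\in\mathcal{T}$, and with strict inequality for some $\tau_0\in\mathcal{T}$. Start from a minimizer of $\varphi$ on $\mathcal{Z}_S$, enlarge its support to $S$, and apply (\ref{eq:sym}) with $\tau_0$. This lowers $\varphi$ within $\mathcal{Z}_S$, which is impossible.

Choose $\delta>0$ no larger than the relative lead of 1 in $\rho$, or that of 2 in (\ref{eq:y}) for $x=n\rho$. Let $\eta$ be given by Definition~\ref{df:res}. By approximating a member of $\mathcal{Z}$ with support $S$, we find $I(n\rho)\Rightarrow X$, with $n$ as large as we like, such that $X$ has at most $\eta n$ nodes outside $S$ and at least $2\sum_\tau u_\tau$ nodes in each state of $S$.

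The adversary reaches $X$ and crashes the nodes outside $S$. It then goes through the ordered pairs of survivors in cyclic order. After each such interaction, it applies the remaining transitions of (\ref{eq:circ}) to suitable nodes, which restores the counts. This execution is weakly fair, and every state of $S$ is present infinitely often. Resilience implies $S\subseteq Q_1$.

Now start from the input $y$ of Lemma~\ref{lm:comp}, which has $\lambda n$ nodes, and reach $\Phi(X)$. Since $S$ is $H$-invariant, at most $\eta\lambda n$ nodes are outside $S$. Crash them. The survivors stay in $S$ and hold opinion 1 forever, although choice 2 leads by at least $\delta\lambda n$ votes. This contradicts resilience. The bounds on the number of states follow from Lemma~\ref{lm:width}.
\end{IEEEproof}

\section{Conclusions}
Exact neutral voting is possible with $O(\log K)$ bits per node. We showed that each of three requirements raises this to $\Theta(K)$ bits: fast stabilization in all networks under independent votes, resilience against a weakly fair adversary, and absorbing agreement. For absorbing algorithms, we found the optimal number of states up to a constant factor. For absorbing scalable algorithms, we found it exactly for $K\ge4$, and the lower bound conjectured in \cite{dmvr} holds.

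Three questions remain. First, when the list of choices is known, the best exponential base for fast or resilient neutral algorithms lies between $4/3^{3/4}\approx1.755$ and 2. We proved no time bound for the algorithm of Theorem~\ref{th:abs}. Second, Theorem~\ref{th:low} bounds the time until no opinion can change. It does not bound the time of the last actual change, which may be earlier. Third, its proof uses equally likely losers, and we do not know how many states are needed if speed is required only for distinct vote percentages.

\end{document}
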